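# ELLIPSOIDAL APPROXIMATION OF NATURAL NORMS: A JOHN THEOREM FOR THE BARRIER PARAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $P$ be a line-free closed convex set with a $\vartheta$-self-concordant barrier. An interior point of $P$ defines two natural norms, one by symmetrizing $P$ and one by the Hessian of the barrier. They agree within the factor $\vartheta+2\sqrt\vartheta$. We ask whether another inner-product norm approximates the first norm better, as John's theorem would suggest. In the worst case over all dimensions the gain is negligible: the best possible factor is $\vartheta+2\sqrt\vartheta-O(\vartheta^{-1/2})$. In dimension $n$ the worst-case factor has order $\min\{\vartheta,\sqrt n\}$, even for norms invariant under sign changes. If a norm is also invariant under permutations and its unit ball has a $\vartheta$-self-concordant barrier, the factor drops to $O(\sqrt\vartheta)$.

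**AMS Subject Classification:** 90C25, 90C51, 52A21

**Keywords:** Self-Concordant Barrier, Dikin Ellipsoid, John's Theorem, Banach–Mazur Distance

## 1 Introduction, Question, and Main Results

Let $P\subset\mathbb R^n$ be a closed convex set with nonempty interior that contains no line. Let $F$ be a $\vartheta$-self-concordant barrier for $P$, or a *$\vartheta$-barrier* for short. Freund [4] bounds the complexity of linear optimization over the ground-set $P$ by geometric quantities measured in a norm. Given $x^0\in\operatorname{int}P$, he singles out two choices:

$$\|v\|_{x^0}:=\inf\{\lambda>0\mid x^0\pm v/\lambda\in P\},\qquad \|v\|_{F,x^0}:=\sqrt{v^T\nabla^2F(x^0)v}.$$

The first depends only on $P$ and $x^0$. The second comes from an inner product, so one can optimize over its unit ball in closed form. Standard barrier theory gives

$$\|v\|_{x^0}\le\|v\|_{F,x^0}\le(\vartheta+2\sqrt\vartheta)\,\|v\|_{x^0}.\tag{1}$$

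Our question is whether the loss in (1) comes from using the Hessian, or whether the geometry of $P$ can force it on *every* inner-product norm.

### 1.1 The Distortion Measure

The *distortion* $d$ of a norm $\|\cdot\|$ is the least number for which some positive definite matrix $H$ satisfies

$$\|v\|\le\sqrt{v^THv}\le d\,\|v\|\quad\text{for all }v.$$

This is the Banach–Mazur distance to Euclidean space. Let $J(\vartheta,n)$ be the supremum of the distortion of $\|\cdot\|_{x^0}$ over all $P\subset\mathbb R^n$ with a $\vartheta$-barrier and all $x^0\in\operatorname{int}P$. Put $J(\vartheta):=\sup_nJ(\vartheta,n)$. Every norm whose unit ball has a $\vartheta$-barrier is included, by taking $P$ to be that ball and $x^0=0$.

There are reasons to expect $J(\vartheta)=O(\sqrt\vartheta)$. John's theorem [6] gives $d\le\sqrt n$, and $\vartheta$ commonly plays the role of the dimension; indeed one can always take $\vartheta=n$ [9]. Moreover, for the standard barriers of linear, second-order, semidefinite and hyperbolic programming, the two natural norms are the $\ell_\infty$ and $\ell_2$ norms of a vector of $\vartheta$ eigenvalues [5]. In those cases they agree within $\sqrt\vartheta$.

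### 1.2 Main Results

Theorem 3.1 shows instead that (1) is optimal up to an additive term that tends to zero. For an absolute constant $C$ and all $\vartheta\ge1$,

$$\vartheta+2\sqrt\vartheta-\frac{C}{\sqrt\vartheta}\ \le\ J(\vartheta)\ \le\ \vartheta+2\sqrt\vartheta.\tag{2}$$

The lower bound comes from an explicit unit ball of dimension $O(\vartheta^{15})$.

Theorem 4.1 determines the order of magnitude in every dimension:

$$\tfrac15\min\{\vartheta,\sqrt n\}\le J(\vartheta,n)\le\min\{\vartheta+2\sqrt\vartheta,\sqrt n\}.\tag{3}$$

Here the examples are invariant under sign changes of the coordinates.

Theorem 5.1 recovers the square root when permutation invariance is added. A norm invariant under sign changes and permutations, whose unit ball has a $\vartheta$-barrier, satisfies

$$d\le100\sqrt\vartheta.\tag{4}$$

The barrier itself need not have any symmetry.

### 1.3 Comments and Earlier Work

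#### 1.3.1 Relation to Known Rounding Bounds

Nesterov and Nemirovskii [12] proved the rounding bound $3\vartheta+1$. The refinement $\vartheta+2\sqrt\vartheta$ can be found in [11]. The upper bounds in (2) and (3) are therefore known, and the contribution there is the lower bounds.

It is also known that a particular barrier can have poor ellipsoids. Laddha, Lee and Vempala [8] study the squared ratio of the two natural norms, which they call the symmetry parameter, in the analysis of Dikin walks. They observe that it can have order $n^2$ for the universal and entropic barriers. For those barriers $\vartheta$ has order $n$, so passing to John's ellipsoid restores the square root. On the body of Theorem 3.1, *every* choice of local ellipsoids has symmetry parameter at least $(\vartheta+2\sqrt\vartheta-o(1))^2$.

Read backwards, (1) gives the lower bound $\vartheta=\Omega(d)$. Bubeck, Cohen, Lee and Li [1, Lemma 11] improve this to $\Omega(d^2)$ for $\ell_p$ balls with $p>2$. They also prove a bound nearly linear in $n$ for sign-invariant barriers on these balls. Inequality (4) extends their $\Omega(d^2)$ bound to all norms invariant under signs and permutations, and Theorem 4.1 shows that sign invariance alone does not suffice.

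#### 1.3.2 On the Objective Offset

The second phase of Freund's method estimates $\tilde s=\max\{c^Tw\mid Aw=0,\ \|w\|\le1\}$ by replacing the unit ball with a Hessian ellipsoid. His Proposition 4.1 loses the factor $6\vartheta+1$, where $\vartheta$ is the parameter of the barrier for the ball. Inequality (1) reduces this to $\vartheta+2\sqrt\vartheta$. By Theorem 3.1, no ellipsoid chosen independently of $c$ improves the latter guarantee by more than $O(\vartheta^{-1/2})$, already when $A=0$. This factor enters his iteration bound only through a logarithm, and we make no claim about iteration counts.

#### 1.3.3 What Is Not Settled

We have not optimized $C$ or the exponent $15$, and (2) is uninformative for small $\vartheta$. We do not know whether $J(\vartheta)$ equals $\vartheta+2\sqrt\vartheta$ exactly.

## 2 Summary of Barrier Properties

Write $|\cdot|$ for the Euclidean norm. For a function on $\mathbb R^n$, primes denote derivatives at a point $x$ along a direction $v$. A $\vartheta$-barrier is a $C^3$ function on $\operatorname{int}P$ with positive definite Hessian that tends to $+\infty$ at $\partial P$ and satisfies

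$$|F'''|\le2(F'')^{3/2},\qquad (F')^2\le\vartheta F''.$$

We use the following facts, in which $x\in\operatorname{int}P$ and $y\in P$.

* **(B1)** If $\|v\|_{F,x}\le1$, then $x+v\in P$ [12, Theorem 2.1.1].
* **(B2)** If $\nabla F(x)^T(y-x)\ge0$, then $\|y-x\|_{F,x}\le\vartheta+2\sqrt\vartheta$ [11, Theorem 4.2.5].
* **(B3)** $F((x+y)/2)\le F(x)+\vartheta\ln2$ [12, Proposition 2.3.2].
* **(B4)** A linear image of a compact convex set with a $\vartheta$-barrier has a $\vartheta$-barrier, obtained by partial minimization. Parameters add under Cartesian products. See [12, Section 5.1] or [2, Proposition 13.11].
* **(B5)** If a unit ball has a $\vartheta$-barrier, then the dual unit ball has an $800\vartheta$-barrier. This follows by taking the conic hull [12, Proposition 5.1.4], passing to the dual cone [12, Theorem 2.4.4], and restricting to a section.

The first inequality of (1) is (B1). For the second, suppose $x^0\pm v\in P$ and apply (B2) to whichever of these two points satisfies its hypothesis.

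Our lower bounds on distortion use a standard averaging argument (see [15]).

**Proposition 2.1** *If finitely supported random vectors $V,W$ satisfy $\mathbb E\,VV^T=\mathbb E\,WW^T$, then every norm of distortion $d$ satisfies $\mathbb E\|W\|^2\le d^2\,\mathbb E\|V\|^2$.*

**Proof:** With $H$ as in the definition of $d$,
$$\mathbb E\|W\|^2\le\mathbb E\,W^THW=\mathbb E\,V^THV\le d^2\,\mathbb E\|V\|^2.\qquad∎$$

## 3 Distortion in Unrestricted Dimension

In the construction below, $\vartheta$ exceeds a sufficiently large absolute constant, and all constants in $O(\cdot)$ are absolute. Put $R:=\vartheta+2\sqrt\vartheta$ and let $n\ge\vartheta^{15}$ be a power of two. Let $U$ be an orthogonal $n\times n$ matrix with entries $\pm n^{-1/2}$, that is, a normalized Hadamard matrix. Denote its rows by $u_1,\dots,u_n$.

Define $\omega(s):=s-\ln(1+s)$ and

$$\psi(s):=\omega(|s|)\quad(s\in\mathbb R),\qquad \gamma(s):=\omega(-|s|)-\frac{s^2}2=\sum_{k\ge3}\frac{|s|^k}{k}\quad(|s|<1).$$

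On the domain $\|Ux\|_\infty<1$, set

$$G(x):=\sum_i\psi(x_i)+\sum_j\gamma(u_j^Tx),\qquad B:=\{x\mid G(x)\le\omega(R)\}.\tag{5}$$

The set $B$ is compact, convex and symmetric, with $0$ in its interior. It is therefore the unit ball of a norm.

The Hessian of $G$ at $0$ is the identity. Along each $e_i$ the curvature of $G$ decays almost as fast as self-concordance permits, and along each $u_j$ it grows almost as fast as self-concordance permits. Thus $B$ is long along one orthonormal basis and short along another, which no ellipsoid can be.

**Proposition 3.1** *The norm with unit ball $B$ has distortion at least $R-1/\vartheta$.*

**Proof:** We have $\omega'\ge1/2$ on $[1,\infty)$, and $\gamma(s)\le|s|^3$ for $|s|\le1/2$. Hence
$$G\big((R-1/\vartheta)e_i\big)\le\omega(R)-\frac1{2\vartheta}+\frac{R^3}{\sqrt n}\le\omega(R),$$
so $\|e_i\|\le(R-1/\vartheta)^{-1}$. Also $\|u_j\|\ge1$, because $u_j$ is outside the domain of $G$. Apply Proposition 2.1 with $V$ uniform on the $e_i$ and $W$ uniform on the $u_j$. ∎

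To obtain a barrier for $B$, define $\Phi:[0,\omega(R))\to\mathbb R$ by

$$\Phi(\omega(t)):=\begin{cases}\omega(t),&0\le t\le\sqrt\vartheta,\\[2pt] \omega(\sqrt\vartheta)-\vartheta\ln\dfrac{R-t}{R-\sqrt\vartheta},&\sqrt\vartheta\le t<R,\end{cases}\tag{6}$$

and put $F:=\Phi\circ G$. The right side of (6) is the one-dimensional profile for which (B2) is tight. Since $R-\sqrt\vartheta=\sqrt\vartheta(1+\sqrt\vartheta)$, its two branches agree to second order at $\sqrt\vartheta$. Thus $F$ is $C^2$ with locally Lipschitz Hessian, and it tends to $+\infty$ at $\partial B$.

Call $x\in\operatorname{int}B$ *regular* if all $x_i$ and $u_j^Tx$ are nonzero and $G(x)\ne\omega(\sqrt\vartheta)$. The regular points form an open set of full measure on which $F$ is smooth.

**Proposition 3.2** *The Hessian of $F$ is positive definite, and $(F')^2\le\vartheta F''$ on $\operatorname{int}B$. At regular points,*
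$$|F'''|\le2\big(1+O(\vartheta^{-3/2})\big)(F'')^{3/2}.$$

We postpone the proof and first derive the main theorem.

**Theorem 3.1** *There is an absolute constant $C$ with the following property. For every $\vartheta\ge1$ and every power of two $n\ge\vartheta^{15}$, some norm on $\mathbb R^n$ has a $\vartheta$-barrier for its unit ball and has distortion at least $\vartheta+2\sqrt\vartheta-C/\sqrt\vartheta$. Consequently (2) holds.*

**Proof:** By Proposition 3.2 and the smoothing result Proposition A.1, the body $B$ has a $(\vartheta+C_1/\sqrt\vartheta)$-barrier for an absolute constant $C_1$. Given a large $\vartheta$, carry out the construction with $\vartheta_1:=\vartheta-2C_1/\sqrt\vartheta\ge\vartheta/4$ in its place. The resulting body has a $\vartheta$-barrier. By Proposition 3.1 its distortion is at least
$$\vartheta_1+2\sqrt{\vartheta_1}-1/\vartheta_1=\vartheta+2\sqrt\vartheta-O(\vartheta^{-1/2}).$$
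For bounded $\vartheta$, use the Euclidean ball and enlarge $C$. The upper bound in (2) is (1). ∎

The proof of Proposition 3.2 needs two lemmas. The first says that the two bases barely interact in sums of cubes. It is an uncertainty principle in the spirit of Donoho and Stark [3].

**Lemma 3.1** *Let $w,r\in\mathbb R^n$ satisfy $|w|^2+|r|^2=1$. Define $\xi\in[0,1]^{2n}$ by*
$$\xi_i:=|w_i|,\qquad \xi_{n+j}:=\sqrt{r_j^2+(u_j^Tw)^2}.$$
*Then every nonempty index set $I$ satisfies*
$$\sum_{l\in I}\xi_l^2\le1+\frac{|I|}{\sqrt n},\qquad \sum_{l\in I}\xi_l^3\le\max_{l\in I}\xi_l+4n^{-1/6}.$$

**Proof:** The Gram matrix of the vectors $e_i$ and $u_j$ indexed by $I$ has unit diagonal and off-diagonal entries of absolute value at most $n^{-1/2}$. Its largest eigenvalue is therefore at most $1+|I|/\sqrt n$. The first sum is then at most $(1+|I|/\sqrt n)|w|^2+|r|^2$, which proves the first inequality.

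Since $|\xi|^2\le2$, at most $2n^{1/3}$ entries exceed $n^{-1/6}$. By the first inequality, their squares sum to at most $1+2n^{-1/6}$. The cubes of those in $I$ therefore sum to at most $\max_{I}\xi_l+2n^{-1/6}$. The cubes of the entries not exceeding $n^{-1/6}$ sum to at most $2n^{-1/6}$. ∎

The second lemma says that $G'$ and $G'''$ cannot both be close to their upper bounds.

**Lemma 3.2** *Let $x$ be regular, write $G(x)=\omega(t)$ with $0<t<R$, and normalize $v$ so that $G''=1$. Then there are numbers $0\le m\le\delta\le1$ such that*

*(i) $|G'|\le t$,*

*(ii) $G'\le mt+\delta\sqrt{2t}+4$,*

*(iii) $\frac12G'''\le1-\frac12\delta^2-m^3+O(\vartheta^{-3/2})$.*

**Proof:** Put $y:=Ux$, $z:=Uv$, $\sigma_i:=\operatorname{sign}x_i$, and
$$w_i:=\frac{v_i}{1+|x_i|},\qquad r_j:=\sqrt{\gamma''(y_j)}\,|z_j|,\qquad a_j:=\frac{|\gamma'(y_j)|}{\sqrt{\gamma''(y_j)}}.$$
We have $\psi''(s)=(1+|s|)^{-2}$ and $\gamma''(s)=(1-|s|)^{-2}-1$. Differentiating (5) gives $|w|^2+|r|^2=1$ and

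$$|G'-x^Tw|\le a^Tr,\qquad \tfrac12G'''\le-\sum_i(\sigma_iw_i)^3+\sum_j(r_j^2+z_j^2)^{3/2}.\tag{7}$$

Comparing power series shows that

$$a_j^2=\frac{|y_j|^3}{2-|y_j|}\le\min\{1,\,2\gamma(y_j)\}.\tag{8}$$

The function $h(s):=\omega(\sqrt s)$ is increasing and concave, vanishes at $0$, and has slope at most $1/2$. Hence
$$h(|x|^2+|a|^2)\le\sum_i\psi(x_i)+\tfrac12|a|^2\le G(x)=h(t^2).$$
Thus $|x|^2+|a|^2\le t^2$. Together with (7) and Cauchy–Schwarz this proves (i). It also shows that $|x|\le R$.

Now take $\xi$ from Lemma 3.1, and define
$$I:=\{i\mid\sigma_iw_i<0\}\cup\{n+1,\dots,2n\},\qquad \mu:=\max_{l\in I}\xi_l,\qquad \delta:=\sqrt{1-\mu^2},$$
$$m_0:=\max\{0,\sigma_1w_1,\dots,\sigma_nw_n\},\qquad m:=\min\{m_0,\delta\}.$$

To prove (iii), note that $\|v-w\|_1=\sum_i|x_iw_i|\le R$. Every entry of $z-Uw$ is therefore at most $R/\sqrt n$ in absolute value, so
$$\|z-Uw\|_3\le Rn^{-1/6}=O(\vartheta^{-3/2}).$$
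By (7), the triangle inequality in $\ell_3$, and Lemma 3.1,
$$\tfrac12G'''\le-m_0^3+\Big((\mu+4n^{-1/6})^{1/3}+Rn^{-1/6}\Big)^3\le-m^3+\mu+O(\vartheta^{-3/2}).$$
Since $\mu\le1-\delta^2/2$, this is (iii).

It remains to prove (ii). If $m_0>0$, then $m_0$ and $\mu$ are entries of $\xi$ with different indices, so Lemma 3.1 gives $m_0^2\le\delta^2+2/\sqrt n$. In all cases, therefore,
$$m_0t\le mt+\sqrt2\,Rn^{-1/4}\le mt+1.$$
Put $\ell_i:=\sigma_i\ln(1+|x_i|)$. Then $x_i=\sigma_i\psi(x_i)+\ell_i$, and $\psi(x_i)=e^{|\ell_i|}-1-|\ell_i|\ge\ell_i^2/2$. Using (7), (8) and $G(x)\le t$, we obtain
$$G'\le m_0t+\ell^Tw+a^Tr,\qquad |\ell|^2+|a|^2\le2t.$$
It suffices to show that $\ell^Tw+a^Tr\le\delta\sqrt{2t}+3$. There are two cases.

*Case 1: $\mu=|w_i|$ with $\sigma_iw_i<0$.* The term $\ell_iw_i$ is negative, and the other coordinates of $(w,r)$ form a vector of length $\delta$. Cauchy–Schwarz gives the claim.

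*Case 2: $\mu=\xi_{n+j}$.* The projection of $(w,r)$ onto the plane spanned by $(u_j,0)$ and $(0,e_j)$ has length $\mu$. The orthogonal remainder has length $\delta$ and contributes at most $\delta\sqrt{2t}$. Since $\|x-\ell\|_1\le R$, the projection contributes at most
$$|\ell^Tu_j|+a_j\le|y_j|+R/\sqrt n+1\le3.\qquad∎$$

**Proof of Proposition 3.2:** The Hessian of $G$ is positive definite because $\psi''>0$. Consider a regular point and use the notation of Lemma 3.2. Since $v$ can be replaced by $-v$, only an upper bound on $F'''$ is needed. If $t<\sqrt\vartheta$, then $F=G$ near $x$, and both inequalities follow from (i) and (iii).

Suppose that $t>\sqrt\vartheta$, and put
$$\alpha:=\frac{G'}t\in[-1,1],\qquad \rho:=\frac{\vartheta(1+t)}{t(R-t)},\qquad \beta:=\frac{\rho t^2}{\vartheta}-1.$$
The choice of $R$ gives

$$1-\frac1\rho=\frac{(t-\sqrt\vartheta)^2}{\vartheta(1+t)},\tag{9}$$

so $\rho\ge1$ and $\beta\ge0$. Differentiating (6) three times, we find at $\omega(t)$ that
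$$\Phi'=\rho,\qquad \Phi''=\frac{\rho\beta}{t^2},\qquad \Phi'''=\frac{\rho}{t^3}\Big(2+\frac{2(1+\beta)^2-3\beta}{t}\Big).$$
The chain rule then gives $F'=\rho t\alpha$, $F''=\rho(1+\beta\alpha^2)$, and

$$\frac{F'''}{2\rho}=\frac{G'''}2+\alpha^3+\frac{3\beta\alpha(1-\alpha^2)}{2t}+\frac{(1+\beta)^2\alpha^3}{t}.\tag{10}$$

In particular $F''\ge G''$ and $(F')^2=\vartheta\rho(1+\beta)\alpha^2\le\vartheta F''$. Both inequalities extend to all of $\operatorname{int}B$ by continuity.

If $\alpha\le0$, the last three terms of (10) are nonpositive. The bound on $F'''$ then follows from (iii), because $(F'')^{3/2}\ge\rho$.

Suppose that $\alpha>0$. Put
$$q:=\alpha\sqrt\beta,\qquad b:=\sqrt{\frac{\beta}{\vartheta(1+\beta)}},\qquad \lambda:=\rho^{-1/2},$$
so that $F''=\rho(1+q^2)$. We have $t\sqrt\rho=\sqrt{\vartheta(1+\beta)}$ and $(\alpha^2+q^2)^{3/2}\le2(\alpha^3+q^3)$. Hence (10) yields

$$\frac{F'''}{2\rho^{3/2}}\le\Big[\lambda\Big(\frac{G'''}2+\alpha^3\Big)+\frac{2\alpha^3}{\sqrt\vartheta}\Big]+\Big[\frac32bq+\frac{2q^3}{\sqrt\vartheta}\Big].\tag{11}$$

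We bound the two brackets in turn. Let $\varepsilon:=\sqrt2\,\vartheta^{-1/4}$ and $\kappa:=4\vartheta^{-1/2}$. By (ii), $\alpha\le m+\varepsilon\delta+\kappa\le2\delta+\kappa$. Therefore
$$\alpha^3-m^3\le3(\varepsilon\delta+\kappa)(2\delta+\kappa)^2\le(27\varepsilon+24\kappa)\delta^2+9\kappa^3,\qquad \frac{2\alpha^3}{\sqrt\vartheta}\le16\kappa\delta^2+8\kappa^3.$$
For large $\vartheta$ we have $27\varepsilon+40\kappa\le1/2$, so (iii) gives
$$Q:=\frac{G'''}2+\alpha^3+\frac{2\alpha^3}{\sqrt\vartheta}\le1+O(\vartheta^{-3/2}).$$
The first bracket in (11) equals $\lambda Q+(1-\lambda)\,2\alpha^3/\sqrt\vartheta$. Since $2\alpha^3/\sqrt\vartheta\le1/2$ and $1-\lambda\ge(1-1/\rho)/2$, it is at most
$$1-\tfrac14(1-1/\rho)+O(\vartheta^{-3/2}).$$
The second bracket is at most $\frac34b^2+\frac34q^2+\frac12q^3$. Moreover $(1+q^2)^{3/2}$ dominates both $1+\frac32q^2$ and $1+q^3$, and hence their average. Therefore

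$$\frac{F'''}{2\rho^{3/2}}\le(1+q^2)^{3/2}+\frac34b^2-\frac14\Big(1-\frac1\rho\Big)+O(\vartheta^{-3/2}).\tag{12}$$

Finally, put $\tau:=1-\sqrt\vartheta/t$. By the definition of $\beta$ and by (9),
$$b^2=\frac1\vartheta\Big(1-\frac{\vartheta}{\rho t^2}\Big)\le\frac{(1-1/\rho)+2\tau}{\vartheta},\qquad 1-\frac1\rho\ge\frac{\tau^2}{2\sqrt\vartheta}.$$
It follows that
$$\frac34b^2-\frac14\Big(1-\frac1\rho\Big)\le\frac{3\tau}{2\vartheta}-\frac18\Big(1-\frac1\rho\Big)\le\frac{3\tau}{2\vartheta}-\frac{\tau^2}{16\sqrt\vartheta}\le9\vartheta^{-3/2}.$$
Substituting this into (12) completes the proof. ∎

## 4 Distortion in a Given Dimension

By John's theorem, distortion of order $\vartheta$ requires dimension of order at least $\vartheta^2$. We now show that this dimension suffices. The example is a relative of the classical factorization norms on matrices [15].

Let $B_k$ be the set of $X\in\mathbb R^{k\times k}$ for which some symmetric matrix $Y$ and vector $p$ satisfy

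$$\begin{pmatrix}Y&X\\X^T&\operatorname{Diag}(p)\end{pmatrix}\succeq0,\qquad Y_{11}=\dots=Y_{kk}=1,\qquad \sum_jp_j=1.\tag{13}$$

By Schur complements, $X\in B_k$ if and only if some probability vector $p$ satisfies

$$\sum_jX_{ij}^2/p_j\le1\quad\text{for every }i.\tag{14}$$

Here a column with $p_j=0$ must vanish and is omitted from the sum. Thus $B_k$ is the unit ball of a norm invariant under sign changes of individual entries.

**Proposition 4.1** *The body $B_k$ has a $2k$-barrier. Its norm has distortion exactly $k$, the largest value possible in dimension $k^2$.*

**Theorem 4.1** *Inequality (3) holds for all $\vartheta\ge1$ and $n\ge1$. The lower bound is achieved by unit balls invariant under sign changes.*

**Proof of Theorem 4.1:** The upper bound follows from (1) and John's theorem. Put $M:=\min\{\vartheta,\sqrt n\}$. If $M<5$, the Euclidean ball proves the lower bound. Otherwise let $k:=\lfloor(M-1)/2\rfloor\ge M/5$, and take the product of $B_k$ with the Euclidean ball of dimension $n-k^2$. It has a barrier with parameter $2k+1\le\vartheta$. Distortion does not increase on passing to a subspace, so the product has distortion at least $k$. ∎

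**Proof of Proposition 4.1:** The block matrices in (13) form a compact affine section of the cone of positive semidefinite $2k\times2k$ matrices. This section contains a positive definite matrix, so $-\ln\det$ is a $2k$-barrier on its relative interior. Now apply (B4).

Let $V$ have a single nonzero column, chosen uniformly and filled with independent random signs. Define $W$ in the same way with a single nonzero row. As vectors in $\mathbb R^{k^2}$, both have second-moment matrix equal to $1/k$ times the identity. By (14), $\|V\|\le1$. Also $\|W\|\ge k$, since every positive probability vector has $\sum_j1/p_j\ge k^2$. Proposition 2.1 gives $d\ge k$, and John's theorem gives equality. ∎

## 5 On Symmetric Norms

Call a norm *symmetric* if it is invariant under sign changes and permutations of the coordinates.

**Theorem 5.1** *If the unit ball of a symmetric norm has a $\vartheta$-barrier, then $\|u\|\le100\sqrt\vartheta\,\|v\|$ whenever $|u|=|v|$. In particular (4) holds.*

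The order is optimal, since $\ell_\infty^n$ has distortion $\sqrt n$ and its unit ball has an $n$-barrier.

For any norm, let $T$ be its type 2 constant in first-moment form. This is the least number such that
$$\mathbb E\Big\|\sum_l\epsilon_lx_l\Big\|\le T\Big(\sum_l\|x_l\|^2\Big)^{1/2}$$
for all finite families $(x_l)$, where the $\epsilon_l$ are independent random signs. Let $T_*$ be the same constant for the dual norm $\|\cdot\|_*$. Since $70\sqrt2<100$, Theorem 5.1 follows from the next two lemmas.

**Lemma 5.1** *If the unit ball of a norm has a $\vartheta$-barrier, then $T_*\le3\sqrt\vartheta$ and $T\le67\sqrt\vartheta$.*

**Lemma 5.2** *A symmetric norm satisfies $\|u\|\le\sqrt2\,(T+T_*)\|v\|$ whenever $|u|=|v|$.*

For general norms, Kwapień's theorem [7] gives the product bound $d=O(TT_*)$. In the examples of Sections 3 and 4, both factors must therefore have the largest order that Lemma 5.1 allows. Symmetry replaces the product by a sum.

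**Proof of Lemma 5.1:** We use the familiar passage from uniform smoothness to type (see [13]). By (B1) and the central symmetry of the ball, $\|v\|\le\|v\|_{F,x}$ at every interior point. The Fenchel conjugate $F^*$ is finite everywhere, and its Hessians are the inverses of those of $F$. As quadratic forms they are therefore at most $\|\cdot\|_*^2$.

Let $S:=\sum_l\epsilon_l\theta_l$ and $s^2:=\sum_l\|\theta_l\|_*^2$. Adding the terms of $S$ one at a time and using Taylor's formula gives
$$\mathbb EF^*(S)\le F^*(0)+s^2/2.$$
Let $x^c$ minimize $F$. Testing the supremum that defines $F^*$ at the points $(x^c+y)/2$ with $\|y\|\le1$, and using (B3), gives
$$F^*(\theta)\ge F^*(0)+\tfrac12\theta^Tx^c+\tfrac12\|\theta\|_*-\vartheta\ln2.$$
Thus $\mathbb E\|S\|_*\le s^2+2\vartheta\ln2$. Rescaling the $\theta_l$ so that $s^2=2\vartheta\ln2$ shows that $T_*\le\sqrt{8\vartheta\ln2}\le3\sqrt\vartheta$. By (B5), the same argument gives $T\le\sqrt{6400\,\vartheta\ln2}\le67\sqrt\vartheta$. ∎

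**Proof of Lemma 5.2:** Squares and square roots of vectors are taken coordinatewise. For nonnegative vectors write $p\prec q$ if $p=\sum_l\lambda_l\pi_lq$ is a convex combination of permutations of $q$. We first show that $p\prec q$ implies

$$\|\sqrt p\|\le\sqrt2\,T\|\sqrt q\|,\qquad \|\sqrt q\|\le\sqrt2\,T_*\|\sqrt p\|.\tag{15}$$

Put $x_l:=\sqrt{\lambda_l\pi_lq}$. Khintchine's inequality [14] states that $(\sum_l c_l^2)^{1/2}\le\sqrt2\,\mathbb E|\sum_l\epsilon_lc_l|$ for scalars $c_l$. Apply it in each coordinate. Monotonicity and convexity of the norm then give
$$\|\sqrt p\|\le\sqrt2\,\mathbb E\Big\|\sum_l\epsilon_lx_l\Big\|\le\sqrt2\,T\|\sqrt q\|.$$

For the second inequality, choose $\theta\ge0$ with $\|\theta\|_*=1$ and $\theta^T\sqrt q=\|\sqrt q\|$. Put $g:=\sum_l\lambda_l\pi_l(\theta^2)$. The first inequality, applied to the dual norm, gives $\|\sqrt g\|_*\le\sqrt2\,T_*$. By Cauchy–Schwarz in each coordinate,
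$$\|\sqrt q\|=\sum_l\lambda_l(\pi_l\theta)^T(\pi_l\sqrt q)\le(\sqrt g)^T\sqrt p\le\sqrt2\,T_*\|\sqrt p\|.$$
This proves (15).

We may now assume that $u,v\ge0$ and $|u|=|v|=1$. Partition $[0,1)$ into consecutive half-open intervals $I_i$ of lengths $u_i^2$, and also into such intervals $K_j$ of lengths $v_j^2$. Color a nonempty piece $I_i\cap K_j$ red if it has the same left endpoint as $I_i$. Otherwise color it blue; it then has the same left endpoint as $K_j$. Each $I_i$ contains at most one red piece, and each $K_j$ contains at most one blue piece.

Let $p^{\rm r},p^{\rm b}$ list the total red and blue lengths in the intervals $I_i$. Let $q^{\rm r},q^{\rm b}$ do the same for the $K_j$. Then $q^{\rm r}$ arises by adding the entries of $p^{\rm r}$ in groups. The two vectors have the same sum, and for each $k$ the $k$ largest entries of $q^{\rm r}$ sum to at least as much as those of $p^{\rm r}$. This is the standard criterion for $p^{\rm r}\prec q^{\rm r}$ [10]. In the same way $q^{\rm b}\prec p^{\rm b}$. By (15),
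$$\|u\|\le\|\sqrt{p^{\rm r}}\|+\|\sqrt{p^{\rm b}}\|\le\sqrt2\,T\|\sqrt{q^{\rm r}}\|+\sqrt2\,T_*\|\sqrt{q^{\rm b}}\|\le\sqrt2\,(T+T_*)\|v\|.\qquad∎$$

## APPENDIX

**Proposition A.1:** *Let $F$ be a $C^2$ function on the interior of a convex body, with positive definite and locally Lipschitz Hessian, that tends to $+\infty$ at the boundary. Suppose that $(F')^2\le\vartheta F''$ everywhere. Suppose also that, on an open set of full measure, $F$ is $C^3$ and $|F'''|\le2M(F'')^{3/2}$. Then the body has a $\vartheta'$-barrier for every $\vartheta'>M^2\vartheta$.*

**Proof:** Fix $\eta\in(0,1)$ and a locally finite smooth partition of unity $(\chi_l)_{l\ge1}$ on the interior, with compact supports. Let $F_l$ be a mollification of $F$ near the support of $\chi_l$. As its radius tends to zero, $F_l\to F$ in $C^2$ on that support. Since the Hessian of $F$ is locally Lipschitz, $F_l'''$ is an average of nearby values of $F'''$. For a small radius we therefore have $|F_l'''|\le(2M+\eta)\|v\|_{F,x}^3$ on the support.

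Put $\tilde F:=\sum_l\chi_lF_l$. In any derivative of $\tilde F$ of order at most three, consider the terms in which $\chi_l$ is differentiated. Since $\sum_l\chi_l=1$, we may replace $F_l$ by $F_l-F$ in these terms, and they involve at most two derivatives of $F_l-F$. Choose the radii so that the errors due to index $l$, measured in the local norm, are at most $2^{-l}\eta$. Then
$$|\tilde F^{(k)}-F^{(k)}|\le\eta\|v\|_{F,x}^k\quad(k=0,1,2),\qquad |\tilde F'''|\le2(M+\eta)\|v\|_{F,x}^3.$$
Hence $(M+\eta)^2(1-\eta)^{-3}\tilde F$ is a barrier with parameter $(M+\eta)^2(1-\eta)^{-4}(\sqrt\vartheta+\eta)^2$. This tends to $M^2\vartheta$ as $\eta\to0$. ∎
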